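\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{Temporal EF1 under Identical Days with Smaller Scheduling Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study temporal fair division under identical days: the same $m$ goods arrive in each of $T$ rounds, and the cumulative allocation among $n$ additive agents must always be envy-free up to one good (TEF1). With a scheduling buffer of size $r$, a good may wait for up to $r-1$ rounds. Choi and Li showed that $r\geq n/2$ suffices, observed that $r\geq T/2$ also suffices, and asked for smaller buffers.

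We give three improvements. First, a TEF1 allocation exists with a buffer of size $O(T^{2/3}\log^{1/3}(2mT))$, for any number of agents. For $T=O(n)$ and polynomially many goods, this replaces $n/2$ by $O(n^{2/3}\log^{1/3}n)$. The proof uses a market in which agents carry debt from one batch of goods to the next. Second, if no agent values a single good at more than a $\mu$ fraction of one round's goods, a buffer of size $\lceil 3\mu n\rceil+4$ suffices for every $T$. Third, a buffer of size $0.49n+O(n^{2/3})$ suffices for every identical days instance, so the constant $1/2$ is not asymptotically optimal. The last two results come with polynomial-time algorithms.
\end{abstract}

\section{Introduction}
Many resources are supplied on a fixed cycle. A computing cluster offers the same slots every day, and a food bank receives the same delivery every week. The recipients compare what they have received so far, so a promise of eventual fairness is not enough. Temporal fair division therefore asks that the cumulative allocation be fair after every round. Its central notion, temporal envy-freeness up to one good (TEF1), cannot be guaranteed for general arrivals with three or more agents \citep{he2019}. Whether it can be guaranteed when all days are identical is open \citep{cookson2025}.

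\citet{choi2026a} added \emph{scheduling} to this model: a good may be allocated in any of the $r$ rounds that begin with its arrival. Their main positive result on scheduling is that $r\geq n/2$ guarantees TEF1 under identical days. They also note that $r\geq T/2$ suffices, by the two-round algorithm of \citet{elkind2025}, and they ask whether smaller buffers are possible. Both bounds come from splitting a stretch of rounds into two batches. A smaller buffer requires fairness along a longer chain of batches, and this is where the usual techniques fail: envy cycles appear, and goods that have been handed out cannot be exchanged to remove them.

Our question is therefore \textit{how far below $\min\{n,T\}/2$ the buffer can be reduced while keeping exact TEF1 under identical days}.

\subsection{Main Results}
Table~\ref{tab:results} compares our bounds with the earlier ones. Throughout, valuations are additive and nonnegative, days are identical, and all goods are allocated by round $T$.
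\begin{itemize}
\item \textbf{A sublinear buffer (Section~\ref{sec:sub}):} A TEF1 allocation exists with a buffer of size $O(T^{2/3}\log^{1/3}(2mT))$. This is $o(T)$ when $\log m=o(T)$, and $o(n)$ when $T^2\log(2mT)=o(n^3)$. As a consequence, for every $T$, a buffer of size $O((n/\varepsilon)^{2/3}\log^{1/3}(2mn/\varepsilon))$ gives $(1-\varepsilon)$-TEF1. These are existence results.
\item \textbf{Small goods (Section~\ref{sec:small}):} If no good is worth more than a $\mu$ fraction of a round to any agent, a TEF1 allocation with buffer $\lceil3\mu n\rceil+4$ can be computed in polynomial time. For $\mu\leq1/n$, a buffer of size $7$ is enough.
\item \textbf{All instances (Section~\ref{sec:all}):} For all $n$, $m$ and $T$, a TEF1 allocation with buffer $0.49n+O(n^{2/3})$ can be computed in polynomial time. This bound is below $n/2$ only for very large $n$; its role is to show that $1/2$ is not the right constant.
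\end{itemize}
We do not obtain exact TEF1 with an $o(n)$ buffer when the horizon and the valuations are both unrestricted. Also, the allocation of \citet{choi2026a} is envy-free every $n$ rounds, and ours need not be.

\begin{table}[ht]
\small\centering
\caption{Buffer sizes that guarantee exact TEF1 under identical days.}
\label{tab:results}
\begin{tabular}{|c|c|c|c|}
\hline
Buffer & Further assumption & Polynomial time & Reference\\
\hline
$T/2$ & none & yes & \citet{elkind2025,choi2026a}\\
$n/2$ & none & yes & \citet{choi2026a}\\
\hline
$O(T^{2/3}\log^{1/3}(2mT))$ & none & ? & Theorem~\ref{thm:sub}\\
$3\mu n+4$ & $v_i(g)\leq\mu\, v_i(M)$ & yes & Theorem~\ref{thm:small}\\
$0.49n+O(n^{2/3})$ & none & yes & Theorem~\ref{thm:all}\\
\hline
\end{tabular}
\end{table}

\subsection{Related Works}
\citet{igarashi2024} studied repeated allocation of a fixed set of items. Without scheduling, TEF1 is attainable for two agents \citep{he2019}, and for two rounds, two item types and some restricted valuations \citep{elkind2025}. Recent work treats temporal EFX and maximin shares \citep{choi2026b}, envy up to $\lceil k/2\rceil$ items for $k$ item types \citep{choi2026c}, and $1/(n-1)$-TEF1 for general arrivals \citep{chen2026}. \citet{amanatidis2026} study online algorithms whose buffer stores a bounded number of items. To our knowledge, the two bounds of \citet{choi2026a} have not been improved before.

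We use several known ideas. Finding artificial prices by a fixed point goes back to \citet{hylland1979}. \citet{budish2011} rounds such a fixed point and derives EF1 from the fact that a bundle becomes affordable when one good is deleted. \citet{nguyen2023} give a dynamic version in which the agents arrive over time. What is new in Section~\ref{sec:sub} is a debt rule under which one equilibrium certifies EF1 for all prefixes at once. Section~\ref{sec:small} uses price envy-freeness \citep{barman2018}, rounding along a rooted spending forest \citep{cole2015}, and sequencing arguments in the style of \citet{tijdeman1980} and \citet{parekh1993}. Section~\ref{sec:all} keeps the idea of \citet{choi2026a} that each agent collects one copy of every good in $n$ rounds, and combines it with the algorithm of \citet{biswas2018}.

\section{Preliminaries}
Let $[k]=\{1,\dots,k\}$. An \emph{identical days instance} has agents $N=[n]$, rounds $[T]$, and a set $M$ of $m$ \emph{types}. One good of each type arrives in each round; different types may have the same values. We view bundles as multisets of types. Agent $i$ has an additive valuation with $v_i(g)\geq0$ for all $g\in M$. The instance is known in advance. Polynomial time means polynomial in $n$, $m$, $T$ and the encoding length of the values.

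\begin{definition}[Scheduling Buffer]
With buffer $r\in\mathbb N$, a good that arrives in round $t$ is irrevocably allocated in a round $t'$ with $t\leq t'\leq\min\{t+r-1,T\}$. We write $A^t=(A^t_1,\dots,A^t_n)$ for the cumulative allocation after round $t$, and $A^0$ is empty.
\end{definition}

\begin{definition}[EF1 and TEF1]
Let $\alpha\in(0,1]$. An allocation $A$ is $\alpha$-EF1 if, for all $i,j\in N$, deleting at most one good from $A_j$ leaves a bundle $B$ with $v_i(A_i)\geq\alpha\, v_i(B)$. A temporal allocation is $\alpha$-TEF1 if every $A^t$ is $\alpha$-EF1. We omit $\alpha$ when it is $1$.
\end{definition}

Let $c_g(A)$ be the number of goods of type $g$ allocated in $A$. Handing out the goods of each type in order of arrival gives the following.

\begin{observation}\label{obs:count}
Allocations $A^1,\dots,A^T$ with $A^{t-1}_i\subseteq A^t_i$ can be realized with buffer $r$ if $t-r+1\leq c_g(A^t)\leq t$ and $c_g(A^T)=T$ for all $t$ and $g$.
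\end{observation}

\section{Standard Fair Division Tools}
\subsection{Round-Robin and Envy-Cycle Elimination}
An allocation is \emph{acyclic} if the agents can be ordered so that nobody envies an earlier agent. \emph{Envy-cycle elimination} permutes the bundles of an EF1 allocation, in polynomial time, to obtain an acyclic EF1 allocation in which nobody is worse off \citep{lipton2004}. In \emph{Round-Robin} (RR), the agents take turns, in a fixed order, picking a favorite remaining good. The next lemma is the main step of \citet{biswas2018}.

\begin{lemma}\label{lem:rr}
Let $A$ be acyclic and EF1. If further goods are added by RR in an order witnessing acyclicity, the allocation is EF1 after every pick.
\end{lemma}
\begin{proof}
Let $i$ precede $j$. On the new goods, $i$ does not envy $j$, and $j$ does not envy $i$ once the first pick of $i$ is deleted. On the old goods, $j$ does not envy $i$, and $i$ envies $j$ by at most one good. Add the two comparisons for each agent.
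\end{proof}

Thus, if $A^{T-1}$ is acyclic and EF1, all remaining goods can be allocated in round $T$. In particular, buffer $n$ is always enough: give every agent one good of each type every $n$ rounds, and finish by Lemma~\ref{lem:rr}.

\subsection{Fisher Markets}\label{sec:fisher}
In Sections~\ref{sec:small} and~\ref{sec:all} we assume that every type has positive value to some agent, and that every agent has positive value for some type. This loses nothing. A good that is worthless to all can be given to anyone on arrival. An agent who values nothing is never envious, so we may replace her valuation by that of an agent who values something.

Consider the goods of one round as divisible, and give each agent a budget of $1$. A market equilibrium consists of prices $p_g>0$, shares $x_{ig}\geq0$ and numbers $\alpha_i>0$ with
\begin{equation}\label{eq:fisher}
\sum_i x_{ig}=1,\qquad \sum_g p_gx_{ig}=1,\qquad v_i(g)\leq\alpha_ip_g\ \text{ with equality if }x_{ig}>0.
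\end{equation}
It exists \citep{eisenberg1959} and can be computed in polynomial time \citep{orlin2010}. Agent $i$ is a \emph{buyer} of $g$ if $x_{ig}>0$. By shifting the amounts $p_gx_{ig}$ around cycles, we may assume that the graph joining types to their buyers is a forest. Let $d_g$ be the number of buyers of $g$, and let
\[
P=\max_g p_g,\qquad D=\max_g\ p_g\Big(1-\frac{p_g}{d_g}\Big).
\]
Write $p(S)$ for the total price of a bundle $S$. By \eqref{eq:fisher}, $p(M)=n$, $p_gx_{ig}\leq1$, $d_g\geq p_g$, and
\begin{equation}\label{eq:dom}
v_i(S)\leq v_i(g)\quad\text{whenever $i$ is a buyer of $g$ and } p(S)\leq p_g.
\end{equation}

\section{TEF1 with a Sublinear Buffer}\label{sec:sub}
\begin{theorem}\label{thm:sub}
Every identical days instance has a TEF1 allocation with buffer
\[
r=3\left\lceil\big(3T^2\ln(2mT)\big)^{1/3}\right\rceil .
\]
\end{theorem}

Let $L=r/3$. If $L\geq n$, we use the allocation with buffer $n$ above. If $T\leq2L$, we run RR on all goods in round $T$. So assume $L<n$ and $K:=\lceil T/L\rceil-2\geq1$. Then $(K+1)L<T\leq(K+2)L$.

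Intuitively, we sell $K$ batches, each containing $L$ goods of every type. An agent has an income of $1$ per batch. She may overspend, and then carries a debt into the next batch. The debt becomes infinite as soon as dropping a single charge cannot bring her below her income. Each agent plans all batches at once. If she envied another agent by more than one good at some point, she could copy that agent's past, omit one good, and continue her own plan free of debt.

\subsection{A Market with Debt}
A \emph{plan} is a sequence $S=(S_1,\dots,S_K)$ of subsets of $M$, and $S_{\leq k}$ is the multiset union of $S_1,\dots,S_k$. Let $V=K\max_iv_i(M)$ and $Q=V+K+1$. Type $g$ has a price $\pi_{k,g}\in[0,Q]$ in batch $k$.

The \emph{debts} $\delta_k=\delta_k(S)\in[0,\infty]$ are defined from $\delta_0=0$ as follows. If $\delta_{k-1}=\infty$, then $\delta_k=\infty$. Otherwise, the \emph{charges} of batch $k$ are $\delta_{k-1}$ and the prices $\pi_{k,g}$ for $g\in S_k$. Let $\sigma_k$ be their sum, and let $\rho_k$ be their sum with one largest charge omitted. Set
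\[
\delta_k=\begin{cases}\dfrac{\max\{\sigma_k-1,0\}}{1-\rho_k}&\text{if }\rho_k<1,\\[2mm] \infty&\text{if }\rho_k\geq1.\end{cases}
\]
Note that $\delta_k\geq\sigma_k-1$, and that adding a good of price $0$ to a plan changes no debt.

\begin{lemma}\label{lem:debt}
Fix a plan $S$.
\begin{enumerate}
\item[(a)] $\delta_k$ is a continuous function, with values in $[0,\infty]$, of $\delta_{k-1}\in[0,\infty]$ and the prices. It is nondecreasing in $\delta_{k-1}$.
\item[(b)] If $\delta_k(S)<\infty$, then deleting at most one good from the first $k$ batches of $S$ gives a plan $R$ with $\delta_k(R)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The number $\rho_k$ is the minimum of the sums that omit one charge. So $\sigma_k$ and $\rho_k$ are continuous and nondecreasing in every charge, which gives monotonicity. Continuity needs checking only where $\rho_k=1$ or $\delta_{k-1}=\infty$. There are at most $m+1$ charges, so $\sigma_k\geq(1+1/m)\rho_k$. As $\rho_k$ approaches $1$ from below, the numerator therefore stays bounded away from $0$, and $\delta_k\to\infty$. Continuity at $\delta_{k-1}=\infty$ follows from $\delta_k\geq\delta_{k-1}-1$.

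(b) We use induction, the case $k=0$ being trivial. Since $\delta_k<\infty$, we have $\delta_{k-1}<\infty$ and $\rho_k<1$. If a largest charge is the price of a good in $S_k$, delete that good. Otherwise the largest charge is $\delta_{k-1}$, and by induction one deletion in the earlier batches makes it $0$. In both cases the charges of batch $k$ now sum to the old value $\rho_k<1$, so the new debt is $0$.
\end{proof}

A plan is \emph{optimal} for agent $i$ if it maximizes
\[
u_i(S)=v_i(S_{\leq K})-\min\{\delta_K(S),V+1\}.
\]
By Lemma~\ref{lem:debt}(a), $u_i(S)$ is continuous in the prices. The empty plan has utility $0$, and $v_i(S_{\leq K})\leq V$. Hence an optimal plan has $\delta_K\leq V$, and all its debts are finite.

\begin{lemma}\label{lem:prefix}
Fix any prices and an optimal plan $S^i$ for each agent $i$. For every $k\in[K]$, the allocation $B^k=(S^1_{\leq k},\dots,S^n_{\leq k})$ is acyclic and EF1.
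\end{lemma}
\begin{proof}
Let $R$ be any plan with $\delta_k(R)\leq\delta_k(S^i)$. By monotonicity, the plan $(R_1,\dots,R_k,S^i_{k+1},\dots,S^i_K)$ has final debt at most $\delta_K(S^i)$. Optimality of $S^i$ and additivity then give
\[
v_i(R_{\leq k})\leq v_i(S^i_{\leq k}).
\]
Taking $R=S^j$ shows that nobody envies an earlier agent in the order of nondecreasing $\delta_k$. Taking for $R$ the plan obtained from $S^j$ by Lemma~\ref{lem:debt}(b) shows EF1.
\end{proof}

\begin{lemma}\label{lem:clear}
There are prices, and for each agent a lottery over her optimal plans, such that for all $k$ and $g$ the expected number of agents $i$ with $g\in S^i_k$ is exactly $L$.
\end{lemma}
\begin{proof}
For a profile of lotteries, let $y_{k,g}$ be this expected number. Consider the game in which each agent chooses a lottery over plans to maximize her expected utility, and an auctioneer chooses $\pi\in[0,Q]^{[K]\times M}$ to maximize $\sum_{k,g}\pi_{k,g}(y_{k,g}-L)$. The strategy sets are compact and convex. Each payoff is continuous, and linear in the player's own strategy. By Kakutani's theorem the game has a Nash equilibrium, which we fix.

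If $y_{k,g}>L$, then $\pi_{k,g}=Q$. Every plan with $g\in S_k$ then has $\delta_k\geq Q-1$, and so $\delta_K\geq Q-K>V$. No such plan is optimal, so $y_{k,g}=0$, a contradiction.

If $y_{k,g}<L$, then $\pi_{k,g}=0$, so adding $g$ to batch $k$ keeps any optimal plan optimal. Let each agent whose plan lacks this good add it with probability $(L-y_{k,g})/(n-y_{k,g})\leq1$. This makes $y_{k,g}$ equal to $L$ and changes no other expectation. Repeat for all such pairs $(k,g)$.
\end{proof}

\subsection{Rounding and Scheduling}
\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Draw the agents' plans independently from the lotteries of Lemma~\ref{lem:clear}. For fixed $k$ and $g$, the quantity $c_g(B^k)/k$ is a sum of $n$ independent variables in $[0,1]$, and its mean is $L$. The Chernoff bound with relative deviation $1/k$, together with $k\leq T/L$, gives
\[
\Pr\big[\,|c_g(B^k)-kL|\geq L\,\big]\leq2\exp\Big(-\frac{L}{3k^2}\Big)\leq2\exp\Big(-\frac{L^3}{3T^2}\Big)\leq\frac1{mT}.
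\]
There are $mK<mT$ pairs $(k,g)$. So for some choice of optimal plans,
\[
(k-1)L<c_g(B^k)<(k+1)L\qquad\text{for all }k\in[K],\ g\in M.
\]
Let $A^t$ be empty for $t<2L$. For the other rounds $t<T$, let $A^t=B^k$, where $(k+1)L\leq t<(k+2)L$. Then $t-3L+1\leq c_g(A^t)\leq t$ for all $t<T$. These allocations are acyclic and EF1 by Lemma~\ref{lem:prefix}. In round $T$ we allocate the remaining goods by Lemma~\ref{lem:rr}. Observation~\ref{obs:count} completes the proof.
\end{proof}

The dependence on $T$ disappears if we allow an arbitrarily small loss.

\begin{corollary}\label{cor:approx}
For $\varepsilon\in(0,1)$, every identical days instance has a $(1-\varepsilon)$-TEF1 allocation with buffer $O((n/\varepsilon)^{2/3}\log^{1/3}(2mn/\varepsilon))$.
\end{corollary}
\begin{proof}
Let $T_0=\lceil n/\varepsilon\rceil$, and apply Theorem~\ref{thm:sub} to the first $\min\{T,T_0\}$ rounds. In any later rounds, the agents take turns receiving all goods of a round. EF1 in round $T_0$ gives $v_i(A_i^{T_0})\geq v_i(A_j^{T_0})-v_i(M)$. Averaging over $j$ yields $v_i(A_i^{T_0})\geq(1/\varepsilon-1)v_i(M)$. For $t>T_0$, agent $j$ has received at most one more whole round than agent $i$. After one deletion, $A_j^t$ is therefore worth at most $v_i(A^t_i)+v_i(M)\leq v_i(A^t_i)/(1-\varepsilon)$ to agent $i$.
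\end{proof}

\section{TEF1 with Small Goods}\label{sec:small}
We now turn to exact guarantees that do not depend on $T$ or $m$.

\begin{theorem}\label{thm:small}
Under identical days, if $v_i(g)\leq\mu\, v_i(M)$ for all $i$ and $g$, a TEF1 allocation can be computed in polynomial time for every buffer $r\geq3\mu n+4$.
\end{theorem}

For a buyer $i$ of $g$, \eqref{eq:fisher} gives $p_g=v_i(g)/\alpha_i\leq\mu v_i(M)/\alpha_i\leq\mu n$. So Theorem~\ref{thm:small} follows from part (a) below. Part (b) is needed in Section~\ref{sec:all}.

\begin{proposition}\label{prop:fisher}
Under identical days, a TEF1 allocation with buffer $r$ can be computed in polynomial time if \textup{(a)} $r\geq3P+4$, or \textup{(b)} $r\geq P+D+16\lceil n^{2/3}\rceil$.
\end{proposition}

Intuitively, all agents spend money at the same speed, each on the types that she buys. This guarantees EF1. The work lies in ordering the purchases so that every type is consumed at nearly the speed at which it arrives.

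\subsection{Purchase Lists}
A \emph{list} for agent $i$ is an infinite sequence of goods whose types she buys. The \emph{start} of an entry is the total price of the entries before it. Given a list for each agent, let $C_g(s)$ be the total number of entries of type $g$ with start at most $s$.

\begin{lemma}\label{lem:lists}
Let $u,w\geq0$. If $s-w\leq C_g(s)\leq s+u$ for all $g$ and all $s\geq0$, the lists yield a TEF1 allocation for every buffer $r\geq u+w+1$.
\end{lemma}
\begin{proof}
For $t<T$, let $A^t$ consist of the entries with start at most $s=t-u$. Then $t-r+1\leq c_g(A^t)\leq t$. If $s<0$, the allocation is empty. Otherwise, let $B$ be $A^t_j$ without its last entry. Then $p(B)\leq s<p(A_i^t)$, so
\[
v_i(B)\leq\alpha_ip(B)\leq\alpha_ip(A^t_i)=v_i(A^t_i).
\]
Likewise, $i$ does not envy $j$ if $p(A_j^t)\leq p(A_i^t)$. So $A^t$ is EF1 and acyclic, and Lemma~\ref{lem:rr} handles round $T$.
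\end{proof}

We build the lists from two sequencing lemmas. Consider jobs $J$ with lengths $\ell_J>0$ and windows $[a_J,b_J]\subset[0,\infty)$, where for each $s$ only finitely many jobs have $a_J\leq s$. In a \emph{fluid schedule}, a machine that may split its effort works at total speed $1$ throughout $[0,\infty)$ and does each job entirely within its window. The \emph{earliest deadline rule} instead runs jobs one at a time without interruption. Whenever it is free, at a time $s$, it starts a job of least $b_J$ among the unstarted jobs with $a_J\leq s$.

\begin{lemma}\label{lem:edf}
Suppose that a fluid schedule exists, and that every job has $\ell_J\leq q$ or $\ell_J=b_J-a_J$. Then the earliest deadline rule is never idle, and it runs every job $J$ within $[a_J,b_J+q]$.
\end{lemma}
\begin{proof}
Until slightly after time $s$, the fluid schedule works only on jobs with $a_J\leq s$. Their total length thus exceeds $s$, so the rule is never idle. Every job $J$ is eventually started, because only finitely many jobs have deadline at most $b_J$.

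If no job run before $J$ has a later deadline, then $J$ and its predecessors have total length at most $b_J$, and we are done. Otherwise, let $J'$ be the last such job, and let $s$ be its starting time. The jobs after $J'$, up to and including $J$, were unavailable at time $s$. Their windows lie in $(s,b_J]$, so their total length is at most $b_J-s$. Hence $J$ ends by $b_J+\ell_{J'}$. The window of $J'$ contains that of $J$, so $\ell_{J'}<b_{J'}-a_{J'}$, and therefore $\ell_{J'}\leq q$.
\end{proof}

\begin{lemma}\label{lem:dates}
Let $x_1,\dots,x_d>0$ have sum $X$, and let $\theta\in[0,1]$. There are dates $\tau_{i,k}\in[(k-1+\theta)/x_i,\ k/x_i]$, for $i\in[d]$ and $k\geq1$, such that for all $t\geq0$,
\[
Xt-\theta d\leq\big|\{(i,k):\tau_{i,k}\leq t\}\big|\leq Xt+1 .
\]
\end{lemma}
\begin{proof}
For $\theta=1$ the count is $\sum_i\lfloor x_it\rfloor$, as required. For $\theta<1$, spread one unit of work uniformly over each of the stated intervals, and let $F(t)$ be the total work in $[0,t]$. Index $i$ contributes between $x_it-\theta$ and $x_it$, so $Xt-\theta d\leq F(t)\leq Xt$.

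Measuring time by the continuous nondecreasing function $F$ gives a fluid schedule of unit jobs, in which an interval $[a,b]$ becomes the window $[F(a),F(b)]$. Apply Lemma~\ref{lem:edf} with $q=1$. The starting times are $0,1,2,\dots$, and each lies in its job's window. Give the job that starts at $j$ a date $\tau\in[a,b]$ with $F(\tau)=j$. Then $j<F(t)$ implies $\tau\leq t$, which implies $j\leq F(t)$. So the count lies between $F(t)$ and $F(t)+1$.
\end{proof}

\subsection{Ordering the Purchases}
\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
Let $q=P$ in case (a), and $q=\lceil n^{2/3}\rceil$ in case (b). A type is \emph{heavy} if its price exceeds $q$, and \emph{light} otherwise. In case (a) all types are light. An agent is \emph{exceptional} if she buys at least two heavy types, and \emph{ordinary} otherwise. There are at most $n/q$ heavy types. Since the buyer graph is a forest, there are also at most $n/q$ exceptional agents. Root every tree of the forest at a type.

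\medskip\noindent\textbf{Step 1: Dates.}
For each type $g$, each buyer $i$ of $g$ and each $k\geq1$, create a job $(i,g,k)$ of length $p_g$. We give every job an interval of dates, which is often a single point.
\begin{itemize}
\item For a light type $g$, apply Lemma~\ref{lem:dates} with $\theta=0$ to the shares of all its buyers. The children of $g$ keep these dates. If $g$ has a parent $i$, her job $(i,g,k)$ instead receives the whole interval $[(k-1)/x_{ig},k/x_{ig}]$.
\item For a heavy type $g$, date the jobs of its ordinary buyers by applying Lemma~\ref{lem:dates} to their shares, with $\theta=\theta_g:=p_g/d_g$.
\item For an exceptional agent $i$, let $\beta_i=\sum_{g\text{ heavy}}p_gx_{ig}$. Her heavy jobs have a fluid schedule with windows $[\beta_i(k-1)/x_{ig},\beta_ik/x_{ig}]$, in which type $g$ is processed at speed $p_gx_{ig}/\beta_i$. Apply Lemma~\ref{lem:edf} with $P$ in place of $q$, and date each job by its ending time divided by $\beta_i$. This date lies in $[(k-1)/x_{ig},\ k/x_{ig}+P/\beta_i]$.
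\end{itemize}

\noindent\textbf{Step 2: Lists.}
Spread the length of each job uniformly over its interval of dates. Let $W_i(t)$ be the amount of agent $i$'s work dated at most $t$, and $W_i(t^-)$ the amount dated before $t$. We compare both with $t=\sum_gp_gx_{ig}t$.

Each light child type $g$ of $i$ contributes exactly $p_gx_{ig}t$. Her parent type, if light, has an error of at most one job, so at most $q$. If $i$ is ordinary and buys a heavy type $g$, the number of its jobs counted lies between $x_{ig}t-1$ and $x_{ig}t+1-\theta_g$. The resulting error lies in $[-p_g,(1-\theta_g)p_g]\subseteq[-P,D]$. If $i$ is exceptional, her heavy jobs contribute between $\beta_it-P$ and $\beta_it$. Thus, for all $t\geq0$,
\begin{equation}\label{eq:work}
t-U\leq W_i(t^-)\leq W_i(t)\leq t+U',
\end{equation}
where $(U,U')=(q,q)$ in case (a), and $(U,U')=(P+q,D+q)$ in case (b).

Doing agent $i$'s work in order of date at speed $1$ is a fluid schedule. A job whose interval is $[a,b]$ with $a<b$ is light, and we give it the window $[W_i(a^-),W_i(b)]$. The jobs with a single date $\tau$ are done one after another within $[W_i(\tau^-),W_i(\tau)]$, and each receives a window of exactly its own length. So Lemma~\ref{lem:edf} applies, and we take the resulting order as the list of agent $i$. By \eqref{eq:work}, a job whose interval of dates is $[a,b]$, with $a\leq b$, has
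\begin{equation}\label{eq:start}
a-U\leq\text{start}\leq b+U'+q .
\end{equation}

\noindent\textbf{Step 3: Light types.}
Widening the parent's dates to intervals changes the count in Lemma~\ref{lem:dates} by at most one. So for $t\geq0$, at least $t-1$ jobs of a light type $g$ have $b\leq t$, and at most $t+2$ have $a\leq t$. By \eqref{eq:start},
\begin{equation}\label{eq:light}
s-U'-q-1\leq C_g(s)\leq s+U+2 .
\end{equation}
In case (a), Lemma~\ref{lem:lists} now applies with $u+w+1=3P+4$.

\medskip\noindent\textbf{Step 4: Heavy types.}
We are in case (b), so $1\leq n/q\leq n^2/q^2\leq q$. Fix a heavy type $g$, and let $X$ be the total share of its ordinary buyers. Each exceptional buyer spends at most $1$ on $g$, so $(1-X)p_g\leq n/q\leq q$.

Consider a job of type $g$ with date $\tau$ that belongs to an ordinary buyer $i$. It starts no earlier than $\tau-P-q$. By Step 2 it ends by $W_i(\tau)+q\leq\tau+(1-\theta_g)p_g+2q$, so it starts by $\tau-\theta_gp_g+2q$. By Lemma~\ref{lem:dates}, the number of such jobs with start at most $s$ is at most $Xs+P+q+1$. It is at least
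\[
X(s+\theta_gp_g-2q)-\theta_gd_g\ \geq\ Xs-(1-\theta_g)p_g-3q\ \geq\ Xs-D-3q,
\]
where we used $\theta_gd_g=p_g$. (The first bound is trivial if $s+\theta_gp_g-2q<0$.)

For an exceptional buyer $i$ we have $x_{ig}\leq1/q$ and $x_{ig}P/\beta_i\leq P/p_g\leq n/q$. By Step 1, \eqref{eq:start} and $P,D\leq n$, the start $s_k$ of job $(i,g,k)$ satisfies $|x_{ig}s_k-k|\leq4n/q$. The number of her jobs of type $g$ with start at most $s$ is thus within $5n/q$ of $x_{ig}s$. Together, the exceptional buyers contribute $(1-X)s$ up to an error of $5n^2/q^2\leq5q$. Hence
\[
s-D-8q\leq C_g(s)\leq s+P+7q .
\]
By \eqref{eq:light}, the light types satisfy the same bounds. Lemma~\ref{lem:lists} applies with $u+w+1\leq P+D+16q$.

\medskip\noindent\textbf{Running time.}
Only the entries with start at most $T$ are needed. They are determined by the polynomially many jobs with $(k-1)/x_{ig}\leq T+O(n)$. The function $F$ in Lemma~\ref{lem:dates} is explicit and piecewise linear, and the deadlines in Step 2 can be compared through their dates. So the required parts of the lists can be computed in polynomial time.
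\end{proof}

\section{TEF1 for All Identical Days Instances}\label{sec:all}
\begin{theorem}\label{thm:all}
For every identical days instance and every buffer $r\geq0.49n+17\lceil n^{2/3}\rceil$, Algorithm~\ref{alg:all} returns a TEF1 allocation in polynomial time.
\end{theorem}

\begin{algorithm}[ht]
\caption{Returns a TEF1 allocation when $r\geq0.49n+17\lceil n^{2/3}\rceil$}
\label{alg:all}
\textbf{Input}: Identical days instance\\
\textbf{Output}: TEF1 allocation
\begin{algorithmic}[1]
\If{$n\leq1000$} \Return the allocation with buffer $n$ described after Lemma~\ref{lem:rr}
\EndIf
\State Compute the market equilibrium of Section~\ref{sec:fisher}
\State $r_0\gets\lceil0.49n\rceil$, \ $z\gets n-2r_0$
\If{$d_g\geq r_0+2zn/p_g$ for some type $g$, or $P\geq n/3$}
\State Compute a pattern by Lemma~\ref{lem:many} or Lemma~\ref{lem:big}, respectively
\State \Return the allocation of Lemma~\ref{lem:pattern}
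\Else
\State \Return the allocation of Proposition~\ref{prop:fisher}(b)
\EndIf
\end{algorithmic}
\end{algorithm}

For $n\leq1000$ we have $r\geq n$, so assume $n>1000$. Then $n/3\leq r_0<n/2$ and $1\leq z\leq0.02n$.

Intuitively, Proposition~\ref{prop:fisher} is weak only if some type is expensive. By \eqref{eq:dom}, a buyer of that type values it at least as much as a large set of other goods. She can wait for such a set without violating EF1, which lets us split $n$ rounds into three batches instead of two.

\subsection{Three Batches per Period}
\begin{definition}[Pattern]
A pattern consists of disjoint sets $Y_i,Z_i\subseteq M$ for each agent $i$ such that:
\begin{enumerate}
\item[(i)] $(Y_1,\dots,Y_n)$ is EF1;
\item[(ii)] $v_i(Z_i)\leq\max_gv_i(g)$ for every $i$;
\item[(iii)] every type lies in exactly $r_0$ of the sets $Y_i$ and in exactly $z$ of the sets $Z_i$.
\end{enumerate}
\end{definition}

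\begin{lemma}\label{lem:pattern}
A pattern yields a TEF1 allocation with buffer $r_0$ for every $T$.
\end{lemma}
\begin{proof}
Any allocation with $M\setminus Z_i\subseteq A_i\subseteq M$ for all $i$ is EF1. Indeed, if $g$ is a favorite type of $i$, then $v_i(A_i)\geq v_i(M)-v_i(g)\geq v_i(A_j\setminus\{g\})$.

Split the rounds into periods of length $n$. Within a period, agent $i$ receives $Y_i$ in round $r_0$, then $M\setminus(Y_i\cup Z_i)$ in round $2r_0$, and $Z_i$ in round $n$. The cumulative counts of each type within the period are $r_0$, $2r_0$ and $n$, so no good is allocated before it arrives. Since $z\leq r_0$, the buffer is respected. All three cumulative allocations within the period are EF1. A completed period gives everyone the same bundle, so it does not affect later envy.

Suppose the last period has length $e<n$. If $e>2r_0$, keep the first two batches, and in the last round give each type to $e-2r_0$ agents who still lack it in this period. If $e\leq2r_0$, use an acyclic EF1 allocation of the waiting goods in round $\min\{r_0,e\}$ of the period, and finish by Lemma~\ref{lem:rr}.
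\end{proof}

\begin{lemma}\label{lem:many}
If some type $g$ has $d_g\geq r_0+2zn/p_g$, a pattern can be computed in polynomial time.
\end{lemma}
\begin{proof}
To obtain the sets $Y_i$, process the types one at a time. Give the current type to the first $r_0$ agents of an order witnessing acyclicity, and then eliminate envy cycles. The result is EF1 by Lemma~\ref{lem:rr}.

To obtain the sets $Z_i$, start with empty sets and process the types in order of nonincreasing price. Let the current type $h$ have price $y$. Call a buyer $i$ of $g$ \emph{full} if $Z_i\neq\emptyset$ and $p(Z_i)+y>p_g$. A full buyer has $p(Z_i)\geq\max\{y,p_g-y\}$, while $\sum_ip(Z_i)\leq z(n-y)$. So the number of full buyers is at most
\[
\frac{z(n-y)}{\max\{y,p_g-y\}}\leq z\Big(\frac{2n}{p_g}-1\Big),
\]
because $p_g\leq n$ makes the left side largest at $y=p_g/2$. At most $r_0$ buyers have $h\in Y_i$. Hence at least $z$ buyers of $g$ are not full and have $h\notin Y_i$. We add $h$ to $Z_i$ for $z$ of them. In the end each nonempty $Z_i$ belongs to a buyer of $g$, and is a singleton or has price at most $p_g$. So (ii) follows from \eqref{eq:dom}.
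\end{proof}

\begin{lemma}\label{lem:big}
If $P\geq n/3$, a pattern can be computed in polynomial time.
\end{lemma}
\begin{proof}
List the types as $g_1,g_2,\dots$ in order of nonincreasing price. If $m$ is odd, append a worthless type of price $0$, to be deleted at the end. Form the pairs $\{g_{2j-1},g_{2j}\}$, and call those with $j\geq2$ the \emph{later pairs}. A set $S$ consisting of at most one type from each later pair has
\begin{equation}\label{eq:half}
p(S)\leq\sum_{j\geq2}\frac{p_{g_{2j-2}}+p_{g_{2j-1}}}2\leq\frac{n-P}2\leq P .
\end{equation}
Type $g_1$ has at least $P\geq2z$ buyers. Choose $z$ of them as \emph{leaders} and $z$ others as \emph{followers}, and match each leader with a follower. The other $2r_0-z$ agents are \emph{regular}.

We first construct the sets $Y_i$. Give $g_1$ to the leaders, the followers and $r_0-2z$ regular agents. Give $g_2$ to $r_0$ other regular agents, which leaves $z$ regular agents with neither type. Then treat the later pairs one at a time. Eliminate envy cycles among the regular agents only. Next, offer $r_0$ copies of each type of the pair. The regular agents, in an order witnessing acyclicity among them, and then the leaders, each pick one favorite remaining copy. This uses all $2r_0$ copies.

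We check (i). The allocation is EF1 among the regular agents by Lemma~\ref{lem:rr}. A regular agent always picks before the leaders and never loses from cycle elimination. So she does not envy a leader once $g_1$ is deleted. A follower holds only $g_1$. Finally, every leader and follower holds $g_1$ and is a buyer of it. By \eqref{eq:dom} and \eqref{eq:half}, she envies no bundle once its good from the first pair, if any, is deleted.

For a follower, let $Z_i$ consist of the types that her leader picked from the later pairs. For a leader, let $Z_i$ consist of the types of the later pairs that she did not pick. These sets satisfy (ii) by \eqref{eq:dom} and \eqref{eq:half}, and they cover each type of a later pair exactly $z$ times. Set $Z_i=\{g_1\}$ for $z$ regular agents who hold $g_2$, and $Z_i=\{g_2\}$ for the $z$ regular agents who hold neither. All other sets $Z_i$ are empty. Then $Y_i\cap Z_i=\emptyset$ for all $i$, and (iii) holds.
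\end{proof}

\subsection{Combining the Cases}
\begin{proof}[Proof of Theorem~\ref{thm:all}]
Each branch of Algorithm~\ref{alg:all} runs in polynomial time, so we turn to correctness. If Lemma~\ref{lem:many} or Lemma~\ref{lem:big} applies, Lemma~\ref{lem:pattern} gives the result, since $r_0\leq r$.

Otherwise $P<n/3$. Fix a type $g$, and let $y=p_g/n\in(0,1/3)$ and $E=n(0.49+0.04/y)$. Then $d_g<r_0+2zn/p_g\leq E+1$ and $p_g\leq E$. Therefore
\[
p_g\Big(1-\frac{p_g}{d_g}\Big)\leq p_g-\frac{p_g^2}{E}+1=n\Big(y-\frac{y^3}{0.49y+0.04}\Big)+1\leq0.1565n+1 .
\]
The last inequality follows from the identity
\[
y^3-(y-0.1565)(0.49y+0.04)=(y-0.283)^2(y+0.076)+\frac{173.236-388y}{10^6},
\]
whose right side is positive for $0<y<1/3$. Thus $P+D<n/3+0.1565n+1<0.49n+1$, and Proposition~\ref{prop:fisher}(b) applies.
\end{proof}

\section{Discussion}
Under identical days, exact TEF1 is attainable with a buffer of size
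\[
\min\Big\{O\big(T^{2/3}\log^{1/3}(2mT)\big),\ \ \lceil3\mu n\rceil+4,\ \ 0.49n+O(n^{2/3})\Big\},
\]
where $\mu$ is the largest fraction of a round's value that any agent assigns to one good. The first bound does not extend to general arrivals. To see this, use the padding idea of \citet{choi2026a}: take the instance of \citet{he2019} that has no TEF1 allocation, and insert $r-1$ empty rounds after each round. The result has $O(r)$ rounds and no TEF1 allocation with buffer $r$.

The main open question is whether a buffer of size $o(n)$, or even of size $1$, suffices for all identical days instances. By Theorems~\ref{thm:sub} and~\ref{thm:small}, a family of instances that needs a buffer of size $\Omega(n)$ must have both $T^2\log(2mT)=\Omega(n^3)$ and $\mu=\Omega(1)$. It is also open whether the bound of Theorem~\ref{thm:sub} can be attained in polynomial time, and whether its dependence on $m$ can be removed.

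\begin{thebibliography}{99}
\small
\bibitem[Amanatidis et al.(2026)]{amanatidis2026} G.~Amanatidis, G.~Giaconi, E.~Markakis, and N.~Protopapas. Online fair division meets reordering buffers. arXiv:2607.01159, 2026.
\bibitem[Barman et al.(2018)]{barman2018} S.~Barman, S.~K. Krishnamurthy, and R.~Vaish. Finding fair and efficient allocations. In \emph{EC}, 2018.
\bibitem[Biswas and Barman(2018)]{biswas2018} A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{IJCAI}, 2018.
\bibitem[Budish(2011)]{budish2011} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.
\bibitem[Chen(2026)]{chen2026} T.~Chen. Temporal fair division: Simultaneous guarantees for goods and chores. arXiv:2611.23782, 2026.
\bibitem[Choi and Li(2026a)]{choi2026a} K.-W. Choi and M.~Li. Temporal fair division of indivisible goods with scheduling. arXiv:2601.12835, 2026.
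\bibitem[Choi and Li(2026b)]{choi2026b} K.-W. Choi and M.~Li. Temporal fair division of indivisible goods with structured constraints. arXiv:2607.17224, 2026.
\bibitem[Choi et al.(2026)]{choi2026c} K.-W. Choi, M.~Li, and N.~Teh. Temporal fair division of indivisible mixed manna: Tractable settings. arXiv:2608.20033, 2026.
\bibitem[Cole and Gkatzelis(2015)]{cole2015} R.~Cole and V.~Gkatzelis. Approximating the Nash social welfare with indivisible items. In \emph{STOC}, 2015.
\bibitem[Cookson et al.(2025)]{cookson2025} B.~Cookson, S.~Ebadian, and N.~Shah. Temporal fair division. In \emph{AAAI}, 2025. arXiv:2410.23416.
\bibitem[Eisenberg and Gale(1959)]{eisenberg1959} E.~Eisenberg and D.~Gale. Consensus of subjective probabilities: The pari-mutuel method. \emph{Annals of Mathematical Statistics}, 30(1), 1959.
\bibitem[Elkind et al.(2025)]{elkind2025} E.~Elkind, A.~Lam, M.~Latifian, T.~Y. Neoh, and N.~Teh. Temporal fair division of indivisible items. In \emph{AAMAS}, 2025. arXiv:2410.14593.
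\bibitem[He et al.(2019)]{he2019} J.~He, A.~D. Procaccia, A.~Psomas, and D.~Zeng. Achieving a fairer future by changing the past. In \emph{IJCAI}, 2019.
\bibitem[Hylland and Zeckhauser(1979)]{hylland1979} A.~Hylland and R.~Zeckhauser. The efficient allocation of individuals to positions. \emph{Journal of Political Economy}, 87(2), 1979.
\bibitem[Igarashi et al.(2024)]{igarashi2024} A.~Igarashi, M.~Lackner, O.~Nardi, and A.~Novaro. Repeated fair allocation of indivisible items. In \emph{AAAI}, 2024.
\bibitem[Lipton et al.(2004)]{lipton2004} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.
\bibitem[Nguyen et al.(2023)]{nguyen2023} T.~Nguyen, A.~Teytelboym, and S.~Vardi. Dynamic combinatorial assignment. arXiv:2303.13967, 2023.
\bibitem[Orlin(2010)]{orlin2010} J.~B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In \emph{STOC}, 2010.
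\bibitem[Parekh and Gallager(1993)]{parekh1993} A.~K. Parekh and R.~G. Gallager. A generalized processor sharing approach to flow control in integrated services networks: The single-node case. \emph{IEEE/ACM Transactions on Networking}, 1(3), 1993.
\bibitem[Tijdeman(1980)]{tijdeman1980} R.~Tijdeman. The chairman assignment problem. \emph{Discrete Mathematics}, 32(3), 1980.
\end{thebibliography}

\end{document}
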